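\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{Reinforcement Learning with Instance-Optimal Batch Complexity}
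\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study reinforcement learning (RL) when data are collected in a few batches. For $K$ episodes of a tabular Markov Decision Process (MDP) with horizon $H$, $S$ states and $A$ actions, about $H+\log\log K$ batches are known to be nearly optimal in the worst case. We characterize the number of batches that each \emph{individual} MDP requires, for every achievable regret guarantee. On every MDP, our algorithm uses no more batches than the best algorithm that has the guarantee and is tailored to that MDP, knowing everything about it except the names of the actions. Our regret exceeds the guarantee by a factor $D^{O(1+\sqrt{\log_D K})}$, where $D=\mathrm{poly}(H,S,A,\log K)$. With $m$ times as many batches the exponent drops to $O(1+(\log_D K)^{1/(m+1)})$, and a lower bound shows that this exponent is optimal up to a constant. In particular, among algorithms with $\widetilde O(\mathrm{poly}(H,S,A)\sqrt K)$ regret, the best competitive ratio for the number of batches is $\Theta(\log\log K)$. We also obtain a polynomial-time reward-free algorithm whose $B$ batches of data suffice to simulate any other $B$-batch algorithm with a moderately smaller budget.
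\end{abstract}

\section{Introduction}

When reinforcement learning (RL) is used to treat patients or to serve recommendations, the scarce resource is often the number of rounds of experimentation. One round may involve a great many users, but the next cannot start until its results have been analyzed and a new policy has been approved. \citet{qiao2022} showed that $\widetilde O(\mathrm{poly}(H,S,A)\sqrt K)$ regret over $K$ episodes needs only $O(HSA\log\log K)$ switches between deterministic policies, and only $O(H+\log\log K)$ such rounds, or \emph{batches}. The number of batches is nearly optimal, because some MDPs require $\Omega(H/\log_AK+\log\log K)$ of them \citep{huang2022,zhang2022}.

The dependence on $H$ in this lower bound comes from combination locks. The matching algorithms treat every MDP as a lock: they spend a batch on each layer, even when a single round of random actions would reveal the whole environment. In contrast, \citet{matsushima2021} report good performance on long-horizon control tasks after five to ten deployments. A worst-case bound cannot say which problems allow this, nor how to exploit them without knowing in advance that they do. We therefore ask:

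\begin{question}\label{q}
How many batches does a given MDP require, and can one algorithm use that number on every MDP?
\end{question}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|}
\hline
\textit{Algorithm} & \textit{Regret} & \textit{Batches on the MDP $M$}\\
\hline
APEVE+ \citep{qiao2022} & $\widetilde O(\sqrt{H^5S^2AK})$ & $O(H+\log\log K)$, at least $H$\\
\citet{zhang2022} & $\widetilde O(\sqrt{H^3SAK})$ & $O(H+\log\log K)$, at least $H$\\
\hline
SAGE (Theorem~\ref{thm:main}) & $D^{11}\exp(2\sqrt{\log D\log K})\,R(M)$ & $\OPT_R(M)$\\
SAGE (Theorem~\ref{thm:main}) & $D^{2r+7}R(M)$ & $m\cdot\OPT_R(M)$\\
SAGE (Theorem~\ref{thm:main}) & $D^{11}R(M)$ & $\lceil\log_2\log_2K\rceil\cdot\OPT_R(M)$\\
\hline
Lower bound (Corollary~\ref{cor:lower}) & at least $D^{\Omega(r)-O(1)}R$ & if at most $m\cdot\OPT_R(M)$\\
\hline
\end{tabular}
\caption{The first two rows show leading terms. Here $R$ is any achievable regret guarantee, and $\OPT_R(M)$ is the least number of batches with which it can be met on $M$ (Definition~\ref{def:opt}). Also $D=\mathrm{poly}(H,S,A,\log K)$ and $r\approx(\log_DK)^{1/(m+1)}$. The lower bound is for $R=\widetilde O(\sqrt K)$ and suitable $H,S,A$.}
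\end{table}

\textbf{Our contributions.} We answer Question~\ref{q} for tabular MDPs and for an arbitrary regret guarantee $R$, whether minimax, gap-dependent or restricted to a known model class.
\begin{itemize}
\itemsep0em
\item We define the \emph{depth} of an MDP by a deterministic recursion and prove that it is a lower bound on the number of batches of every algorithm that meets $R$. Our algorithm SAGE uses at most that many batches, with no constant factor lost, while its regret exceeds $R$ by a factor subpolynomial in $K$ (Theorem~\ref{thm:main}).
\item We determine the trade-off between this factor and the competitive ratio in batches (Theorems~\ref{thm:main} and~\ref{thm:lower}). A factor of $\mathrm{poly}(H,S,A,\log K)$ is possible with ratio $O(\log\log K)$ and with no ratio of smaller order.
\item We give a polynomial-time reward-free algorithm that is universal: any $B$-batch algorithm, for any task, can be replayed on its $B$ batches of data (Theorem~\ref{thm:rf}).
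\end{itemize}

\textbf{Why does instance optimality matter?} The term $H$ usually dominates $\log\log K$, and it is often unnecessary. For $\sqrt K$ regret, Proposition~\ref{prop:explicit} replaces it by the number of rounds in which ``steer through known states, act randomly elsewhere'' uncovers the MDP. This number can be $1$ for any horizon. Moreover, any bound on the number of batches that is proved under a structural assumption on the MDP, invariant under renaming actions, holds for SAGE as well.

\textbf{Related work.} Limited adaptivity was first studied for bandits \citep{cesa2013,perchet2016,gao2019}, and \citet{bai2019} introduced switching cost to RL. The closest work is \citet{qiao2022} and its refinement by \citet{zhang2022}, who obtained minimax regret in polynomial time with the same number of batches. \citet{huang2022,qiaowang2023,xiong2023} consider function approximation, and \citet{barnea2026} study reward-free exploration in $H$ parallel phases. These results bound the number of rounds in the worst case over a class. Instance-dependent bounds are known for pure exploration in bandits \citep{tuynman2025}, where every arm is available from the start and no navigation is needed. We know of no earlier instance-optimal bound on the number of batches in MDPs.

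Several of our ingredients are borrowed. Comparison with the best algorithm for a randomly permuted instance appears in \citet{afshani2017} and \citet{simchowitz2017}, and comparison with a more constrained optimum goes back to \citet{sleator1985}. Planning in known states and wandering in unknown ones is the idea of $E^3$ \citep{kearns2002} and Go-Explore \citep{ecoffet2021}. Maximizing the visits to each pair follows \citet{jin2020}. From \citet{qiao2022} we take the stage structure and the multiplicative estimation of frequently observed transitions. Playing in inverse proportion to suboptimality is due to \citet{abe1999}, and replay from stored samples is used by \citet{mandel2016}.

\textbf{A remark on technical novelty.} Earlier algorithms send infrequent transitions to an absorbing state. That cannot be instance-optimal. A tailored competitor may know of a transition that nobody has yet observed, head for it, and continue purposefully on the other side, many times in a single episode. Theorem~\ref{thm:lower} shows that this advantage is real. SAGE answers it by \emph{guessing} a set of such transitions and planning through all of them. The best plan for a guess does not depend on their unknown probabilities, and we show that the size of the guess needed shrinks geometrically from batch to batch. A second ingredient is a reduction of an arbitrary randomized algorithm to a deterministic sequence of average plans, each of which is safe for all plausible MDPs at once.

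\section{Problem Setup}

\textbf{Episodic reinforcement learning.} Let $H,S,A\ge2$ and $K\ge4$. A state carries its layer, so the state set is $\cX=[H]\times\mathcal S$, of size $X=HS$. Episodes start at a fixed state $x_1$. Playing a \emph{pair} $e=(x,a)\in\cX\times\cA$ produces an outcome $o\in\{0,1\}\times\mathcal S$, consisting of a reward and a next state, with unknown law $P_e$. An MDP is a family $M=(P_e)$, and we write $M'=(P'_e)$ for another one. The Hellinger metric is given by $\hel^2(p,q)=\frac12\sum_o(\sqrt{p(o)}-\sqrt{q(o)})^2\le1$. Total variation is at most $\sqrt2\,\hel$.

\textbf{Policies.} A deterministic policy is a map $f:\cX\to\cA$. A \emph{policy} $\pi$ is a distribution over such maps, sampled afresh in each episode. This includes all stochastic Markov policies. Let $V^\pi_M$ be the expected total reward, and let $\Delta_M(\pi)=\max_fV^f_M-V^\pi_M$. We write $d^\pi(x)$ and $d^\pi(e)$ for visitation probabilities in the true MDP $M$.

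For $L\subseteq\cX$, let $\Pi(L)$ consist of the policies under which the actions $f(x)$, $x\notin L$, are uniform and independent of each other and of $f|_L$. This is a polytope that grows with $L$. The set $\Pi(\emptyset)$ contains only the uniform policy $\pi_u$.

\textbf{Batches and regret.} A \emph{batch} is a nonempty list of deterministic policies, one per episode. An algorithm chooses the list, including its length, from a random seed and the trajectories of earlier batches. It \emph{finishes} when $K$ episodes have been played. Its regret is $\sum_{k=1}^K\Delta_M(f_k)$, where $f_k$ is the policy of episode $k$.

\textbf{Instance optimality.} A \emph{relabeling} $\sigma=(\sigma_x)_{x\in\cX}$ permutes the actions at each state. In $M^\sigma$, the pair $(x,a)$ has law $P_{(x,\sigma_x(a))}$. A \emph{target} is a function $R$ from MDPs to $[1,\infty)$ with $R(M^\sigma)=R(M)$. An algorithm \emph{meets} $R$ if its expected regret is at most $R(M)$ on every $M$. If one exists, $R$ is \emph{achievable}. For example, optimistic algorithms meet a constant target of order $\widetilde O(\mathrm{poly}(H,S,A)\sqrt K)$ \citep{azar2017}. Prior knowledge of a model class is expressed by setting $R=HK$ outside it.

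\begin{definition}\label{def:opt}
$\OPT_R(M)$ is the least $B$ for which some algorithm meets $R$ and, with probability at least $1/2$, finishes within $B$ batches on $M^\sigma$, where $\sigma$ is uniformly random.
\end{definition}

The algorithm in this definition may depend on $M$. Only the names of the actions are hidden from it. Something must be hidden, since an algorithm with the combination of a lock built in could test that combination and commit to it in two batches.

The \emph{symmetrization} $\overline\Alg$ of an algorithm $\Alg$ draws a uniform $\sigma$ and plays $x\mapsto\sigma_x(f(x))$ whenever $\Alg$ asks for $f$. Running $\overline\Alg$ on $M$ amounts to running $\Alg$ on $M^\sigma$, so $\overline\Alg$ meets every target that $\Alg$ meets.

\section{Algorithms and Explanation}

Our algorithm takes an integer $1\le m\le\log_2K$, which will be its competitive ratio. Put
\begin{equation}\label{eq:par}
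\begin{gathered}
\iota=X+\log(6HX^2AK^2),\qquad D=(8XA\iota)^2,\\
r=\max\bigl\{2,\lceil(\log_DK)^{1/(m+1)}\rceil\bigr\},\qquad G=D^{r+2},\qquad\Lambda=D^{2r+3}.
\end{gathered}
\end{equation}
The counts $N(e)$ and $N(e,o)$ refer to all data collected so far. The empirical law $\widehat P_e$ is arbitrary if $N(e)=0$. Given a nonempty set $\cC$ of MDPs, the \emph{allowance} of a policy is
\begin{equation}\label{eq:allow}
n_\cC(\pi)=\min\Bigl\{K,\ \inf_{M'\in\cC}\frac{4D^3R(M')}{\Delta_{M'}(\pi)}\Bigr\},\qquad\text{with }1/0=\infty.
\end{equation}
This is how long $\pi$ can be played at a cost of at most $4D^3R$ in every MDP of $\cC$. It is continuous in $\pi$, since $1/n_\cC$ is a supremum of uniformly Lipschitz functions.

\begin{algorithm}[tbh]
\caption{Safe Allowances and Guessed Excursions (SAGE)}\label{alg:sage}
\begin{algorithmic}[1]
\STATE \textbf{Require}: Number of episodes $K$, target $R$, ratio $m$. Stop as soon as $K$ episodes have been played, cutting the last batch short if necessary.
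\FOR{stage $j=1,2,\dots$}
\STATE Known states: $L=\{x:N(x,a)\ge G\text{ for all }a\}$.
\STATE Plausible MDPs: $\cC=\{M':N(e)\,\hel^2(\widehat P_e,P'_e)\le S\iota\text{ for all }e\}$.
\IF{$x_1\notin L$}
\STATE Run $\pi_u$ for $\lceil\Lambda n_\cC(\pi_u)\rceil$ episodes, as one batch.
\ELSE
\STATE Call Link Exploration$(L,n_\cC)$ $m$ times, keeping $L$ and $\cC$ fixed.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tbh]
\caption{Link Exploration (one batch)}\label{alg:link}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Known set $L\ni x_1$, allowance function $n(\cdot)$.
\STATE Compute $\widehat Q(\ell)=N(\ell)/N(e)$ for each link $\ell=(e,y)$, and let $\cW=\{\ell:N(\ell)<D\}$.
\FOR{$F\subseteq\cW$ and $e\in L\times\cA$}
\STATE Choose $\pi_{F,e}\in\arg\max_{\pi\in\Pi(L)}n(\pi)\,\widehat u^\pi(F,e)$.
\ENDFOR
\STATE Form the measure $\nu=\Lambda\sum_{F,e}D^{-|F|}\,n(\pi_{F,e})\,\pi_{F,e}$, with total mass $|\nu|$.
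\STATE Run the policy $\nu/|\nu|$ for $\lceil|\nu|\rceil$ episodes.
\end{algorithmic}
\end{algorithm}

Each stage of SAGE has one aim. For every pair, it should collect more samples than any policy in $\Pi(L)$ would collect within its allowance. We now define the quantities that Algorithm~\ref{alg:link} uses for this.

\textbf{Links.} A \emph{link} of $L$ is a triple $\ell=(e,y)=(x,a,y)$ with $x,y\in L$ and $y$ in a later layer than $x$. An episode \emph{crosses} $\ell$ if it plays $e$ and the next state of $L$ that it visits is $y$. Let $N(\ell)$ count past crossings. Under every policy in $\Pi(L)$, the probability of crossing $\ell$ after playing $e$ is the same number $Q(\ell)$. Links in $\cW$ are \emph{weak}, and the others are \emph{strong}. Strong links are estimated multiplicatively, whereas for weak links we only have an upper bound.

\textbf{Guessing the weak links.} A \emph{route} to $e$ is a sequence $\gamma=(y_1,a_1,\dots,y_t,a_t)$ of pairs of $L\times\cA$ in increasing layers, with $y_1=x_1$ and $(y_t,a_t)=e$. Its links are the triples $(y_i,a_i,y_{i+1})$. Let $\pi(\gamma)$ be the probability that $f\sim\pi$ has $f(y_i)=a_i$ for all $i$. Define
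\[
u^\pi(F,e)=\sum_\gamma\pi(\gamma)\prod_{\text{strong links }\ell\text{ of }\gamma}Q(\ell),
\]
where the sum is over the routes to $e$ whose set of weak links is exactly $F$. Define $\widehat u^\pi$ in the same way from $\widehat Q$. For $\pi\in\Pi(L)$, the probability of reaching $e$ after crossing exactly the weak links $F$ is
\begin{equation}\label{eq:factor}
p^\pi(F,e)=u^\pi(F,e)\prod_{\ell\in F}Q(\ell).
\end{equation}
The unknown product does not depend on $\pi$. We can therefore optimize for the guess $F$ without having seen any of its links. The weights $D^{-|F|}$ make the total cost of all guesses small.

\section{Main Results of SAGE}

We first define the complexity measure. For a vector $w\ge0$ indexed by pairs, thought of as sample counts, let
\[
L(w)=\{x:w(x,a)\ge1\text{ for all }a\},\qquad
\cN(w)=\{M':w(e)\,\hel^2(P_e,P'_e)\le1\text{ for all }e\}.
\]

\begin{definition}[Depth]\label{def:depth}
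Let $w_0=0$. For $j\ge0$, write $n_j=n_{\cN(w_j)}$ and set
\[
w_{j+1}(e)=\max_{\pi\in\Pi(L(w_j))}n_j(\pi)\,d^\pi(e).
\]
Then $\dep_R(M)$ is the least $j\ge1$ such that $n_{j-1}(\pi)=K$ for some $\pi\in\Pi(L(w_{j-1}))$.
\end{definition}

The map $w_j\mapsto w_{j+1}$ is monotone, so $w_0\le w_1\le\dots\le K$.

\begin{theorem}[Regret and batch complexity of Algorithm~\ref{alg:sage}]\label{thm:main}
Let $R$ be any achievable target, and let $1\le m\le\log_2K$. On every MDP $M$, SAGE has expected regret at most $D^{2r+7}R(M)$. With probability at least $1-1/(HK)$, its number of batches is at most
\[
m\cdot\dep_R(M)\ \le\ m\cdot\OPT_R(M).
\]
\end{theorem}

\textbf{Exact optimality.} For $m=1$ the regret overhead is at most
\[
\Gamma=D^{11}\exp\bigl(2\sqrt{\log D\log K}\bigr)\le D^{11+1/\varepsilon}K^\varepsilon\qquad\text{for every }\varepsilon>0.
\]
Since depth is invariant under relabeling, we obtain the characterization
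\[
\OPT_{\Gamma R}(M)\ \le\ \dep_R(M)\ \le\ \OPT_R(M).
\]
At the other end, $m=\lceil\log_2\log_2K\rceil$ gives $r=2$ and the polynomial overhead $D^{11}$.

\textbf{An explicit bound.} For $p>0$, define increasing sets of states by
\begin{equation}\label{eq:sets}
L_0(p)=\emptyset,\qquad L_b(p)=\Bigl\{x:\max_{\pi\in\Pi(L_{b-1}(p))}d^\pi(x)\ge p\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:explicit}
Let $R\ge\sqrt K$ be a constant target. If every policy visits the complement of $L_b(1/R)$ with probability at most $X/\sqrt K$, then $\dep_R(M)\le b+\lceil\log_2\log_2K\rceil$. The hypothesis always holds with $b=H$. It holds with $b=1$ if $d^\pi(x)\le(R/\sqrt K)\,d^{\pi_u}(x)$ for all $\pi$ and $x$.
\end{proposition}

\textbf{The overhead is necessary.} The next theorem shows that the exponent $r$ reflects a real obstacle, already for minimax regret.

\begin{theorem}[Lower bound for competitive algorithms]\label{thm:lower}
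Let $m,J\ge1$ and $s\ge2$ be integers, and suppose that
\[
H\ge10mJ^2\log_AK,\qquad S\ge H+A+3,\qquad A^{s(s+1)^m}\le\sqrt K/(4HA)^2.
\]
Let $R_0$ be an achievable constant target, and let $R=R_0+7H^2\sqrt K$. There is a family of MDPs, all with $\OPT_R(M)\le J+3$, that has the following property. If an algorithm finishes within $(m+1)J$ batches with probability at least $1/2$ on each member, then its expected regret on some member is at least $A^{s-2}\sqrt K/(40H)^2$.
\end{theorem}

Call an algorithm \emph{$m$-competitive} if, on every $M$, it finishes within $m\cdot\OPT_R(M)$ batches with probability at least $1/2$.

\begin{corollary}\label{cor:lower}
Let $K$ be large, $A=\lceil\log K\rceil$, $H=A^2$ and $S=2H$. Take $R=\sqrt K\,\mathrm{polylog}K$ as in Theorem~\ref{thm:lower}. If $m\le\log\log K$ and $r\ge10$, then every $m$-competitive algorithm has worst-case expected regret at least $D^{cr-C}R$, for absolute constants $c,C>0$. In particular, regret $\sqrt K\,\mathrm{poly}(H,S,A,\log K)$ forces a competitive ratio of $\Omega(\log\log K)$.
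\end{corollary}

\textbf{Dependence on $H,S,A$ and computation.} The polynomial $D^{11}$ is large and we have not optimized it. Our regret is therefore far from the minimax dependence on $H,S,A$ obtained by \citet{zhang2022}. Like APEVE, SAGE is not computationally efficient. Unlike APEVE, it deploys randomized policies and chooses the length of a batch when the batch begins. Some adaptivity in the schedule is unavoidable if the number of batches is to depend on $M$.

\section{Instance-Optimal Reward-Free Exploration}

Without a regret constraint the allowance is constant, and Link Exploration becomes efficient. In this section the parameters~\eqref{eq:par} are taken with $m=1$.

\begin{algorithm}[tbh]
\caption{Reward-Free SAGE (SAGE-RF)}\label{alg:rf}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Budget $K$, number of batches $B\le K$.
\FOR{$b=1,\dots,B$}
\STATE Compute $L$ as in Algorithm~\ref{alg:sage}, and $\widehat Q$ and $\cW$ as in Algorithm~\ref{alg:link}.
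\STATE Run $\lfloor K/B\rfloor$ episodes. If $x_1\notin L$, use $\pi_u$. Otherwise, for each episode, draw $e$ uniformly from $L\times\cA$, put each weak link in $F$ independently with probability $1/(D+1)$, and follow a maximizer of $\widehat u^\pi(F,e)$ over $\Pi(L)$.
\ENDFOR
\STATE \textbf{Return} the outcomes observed at each pair, in order.
\end{algorithmic}
\end{algorithm}

To \emph{replay} an algorithm on these data, answer its $i$-th play of a pair by the $i$-th stored outcome of that pair, and report failure if there is none.

\begin{theorem}\label{thm:rf}
SAGE-RF uses $\mathrm{poly}(H,S,A,K)$ arithmetic operations. Let $M$ be any MDP, and let $\Alg$ be any algorithm that uses at most $B$ batches and at most $n\ge1$ episodes. The replay of $\overline\Alg$ on the data of SAGE-RF is within total variation distance $BD^{2r+4}\,n/K$ of a real run of $\overline\Alg$ on $M$.
\end{theorem}

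\textbf{Take-away of Theorem~\ref{thm:rf}.} Suppose that some algorithm solves a task on all relabelings of $M$ with $B$ batches and $n$ episodes. The task may be best policy identification, reward-free planning or model estimation. Then it can also be solved from $B$ batches of SAGE-RF, which is told neither the task nor the algorithm, as soon as $K\gg BD^{2r+4}n$. The schedule is fixed in advance. The theorem also covers algorithms that deploy $B$ policies and switch at data-dependent times. For these, run each policy for $n$ episodes and discard the surplus, which replaces $n$ by $Bn$.

\section{Proof Overview}

Theorem~\ref{thm:main} follows by comparing both SAGE and its competitor with the sequence $(w_j)$. The \emph{good event} is a concentration event of probability at least $1-1/(HK)$, defined in Appendix~\ref{app:tech}.

\subsection{SAGE keeps up with the recursion}

\begin{lemma}\label{lem:stage}
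On the good event, consider a stage with $L=\emptyset$ or $x_1\in L$, and with allowance function $n(\cdot)\le K$. Let $\pi\in\Pi(L)$.
\begin{itemize}
\itemsep0em
\item[(a)] If $n(\pi)=K$, the algorithm finishes in the first batch of the stage.
\item[(b)] If all batches of the stage run for at least their prescribed lengths, then afterwards $N(e)\ge G\,n(\pi)d^\pi(e)$ for every pair with $n(\pi)d^\pi(e)\ge1$.
\end{itemize}
\end{lemma}

A trajectory with $k$ weak links is undersampled by a factor $D^k$. On the other hand, each further weak link has probability at most $D^{-r}$, so at first only $k\le r^m$ matters. After one batch, any link that is still weak can be reached by $\pi$ along such trajectories at most about $D^k$ times, so only $k/r$ weak links after it matter. In the last batch, guesses of size $r$ suffice, and $\Lambda$ pays for them. The proof is in Appendix~\ref{app:stage}.

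\subsection{No algorithm outruns the recursion}

\begin{lemma}\label{lem:depth}
If $R$ is achievable, then $\dep_R(M)\le\min\{\OPT_R(M),\,1+XA\log_2K\}$.
\end{lemma}

A symmetrized competitor acts uniformly at states it has not seen. Each of its runs may gamble against some plausible MDP, so we cannot argue that the batches it actually plays are safe. Instead we average its batches over typical runs. On these runs the likelihood ratio is bounded for all plausible MDPs simultaneously, so the average is safe for all of them. Appendix~\ref{app:depth} gives the details.

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the good event. By Lemma~\ref{lem:good}, $M\in\cC$ in every stage. By the triangle inequality, every $M'\in\cC$ has $N(e)\hel^2(P_e,P'_e)\le4S\iota\le G$. We claim that if SAGE has not finished after $j$ stages, then
\begin{equation}\label{eq:ind}
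N(e)\ge G\,w_j(e)\quad\text{whenever }w_j(e)\ge1.
\end{equation}
This is vacuous for $j=0$. If it holds for $j$, then stage $j+1$ has $L\supseteq L(w_j)$ and $\cC\subseteq\cN(w_j)$, hence $n_\cC\ge n_j$. Lemma~\ref{lem:stage}(b) then gives~\eqref{eq:ind} for $j+1$.

To see that the lemma applies, note that $L=\emptyset$ in stage $1$. If SAGE does not finish there, then $n_\cC(\pi_u)<K$, so $n_\cC(\pi_u)\ge4D^3/H\ge A$. Part (b) then puts $x_1$ in $L$ from stage $2$ on.

By Lemma~\ref{lem:stage}(a), SAGE finishes by stage $\dep_R(M)$. Together with Lemma~\ref{lem:depth}, this proves the bound on batches.

For the regret, $M\in\cC$ gives $n_\cC(\pi)\Delta_M(\pi)\le4D^3R(M)$ for all $\pi$. There are at most $X^2A\le D$ links, so
\begin{equation}\label{eq:mass}
\sum_{F,e}D^{-|F|}\le XA(1+1/D)^D\le3XA.
\end{equation}
Hence the length of a batch times the suboptimality of its policy is at most $12XA\Lambda D^3R(M)+H$. By Lemma~\ref{lem:depth} and $m\le\log_2K\le\iota$, there are at most $2XA\iota^2$ batches. The total is at most $26(XA\iota)^2\Lambda D^3R(M)\le\frac12D^{2r+7}R(M)$. The complement of the good event adds at most $1$ to the expectation.
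\end{proof}

\section{Conclusion and Future Works}

The number of batches that a tabular MDP requires is described by its depth, for every regret guarantee, and one algorithm attains it on all MDPs. The cost of this universality is a regret overhead whose exponent we have determined up to a constant. Three questions remain. The first is whether SAGE has a polynomial-time counterpart for $\sqrt K$ regret. The second is how small the polynomial factors can be made. The third is whether a similar theory exists for the number of switches between deterministic policies, about which our results make no claim.

\appendix

\section{Technical lemmas}\label{app:tech}

Write $\alpha\approx_\iota\beta$ if $|\sqrt\alpha-\sqrt\beta|\le\sqrt\iota$.

\begin{lemma}\label{lem:bin}
A binomial variable $Z$ with mean $\mu$ satisfies $Z\approx_\iota\mu$ with probability at least $1-2\exp(-\iota)$.
\end{lemma}
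\begin{proof}
By Chernoff's bound, either tail beyond $z$ has probability at most $\exp(-(z\log(z/\mu)-z+\mu))$. Since $\log(z/\mu)\ge2(1-\sqrt{\mu/z})$, this is at most $\exp(-(\sqrt z-\sqrt\mu)^2)$.
\end{proof}

The \emph{good event} is that the following hold at the end of every batch.
\begin{itemize}
\itemsep0em
\item[(G1)] $N(e,o)\approx_\iota N(e)P_e(o)$ for all $e$ and $o$.
\item[(G2)] $N(\ell)\approx_\iota N(e)Q(\ell)$ for every set $L$ that contains all known sets used so far, and every link $\ell=(e,y)$ of $L$.
\item[(G3)] For every $e$, the number of visits to $e$ in the batch is $\approx_\iota$ its conditional mean given the earlier batches.
\end{itemize}

\begin{lemma}\label{lem:good}
For SAGE and SAGE-RF, the good event has probability at least $1-1/(HK)$. On it, $M\in\cC$ in every stage.
\end{lemma}
\begin{proof}
The outcomes at a pair form an initial segment of an i.i.d.\ sequence. So (G1) needs at most $2SXAK\le X^2AK$ applications of Lemma~\ref{lem:bin}, one for each pair, outcome and sample size.

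For (G2), fix $L$ and a link $(e,y)$. As long as the known set is contained in $L$, the deployed policy lies in $\Pi(L)$. The crossing indicators at successive visits to $e$ then form an initial segment of an i.i.d.\ Bernoulli sequence with mean $Q(\ell)$. This needs at most $2^XX^2AK$ applications. Finally, (G3) needs at most $XAK$.

The total failure probability is at most $6\cdot2^XX^2AK\exp(-\iota)\le1/(HK)$. Squaring (G1) and summing over the $2S$ outcomes gives $N(e)\hel^2(\widehat P_e,P_e)\le S\iota$.
\end{proof}

\begin{lemma}\label{lem:sym}
Run $\overline\Alg$ on $M$, and let $U_b$ be the set of states visited in the first $b$ batches. Condition on the seed of $\Alg$, on the trajectories of these batches and on $\sigma|_{U_b}$. Then the length of batch $b+1$ is determined, and each deterministic policy played in it has its law in $\Pi(U_b)$.
\end{lemma}
\begin{proof}
Given the seed and $\sigma$, the probability of the observed trajectories depends on $\sigma$ only through $\sigma|_{U_b}$. The other permutations therefore remain independent and uniform. The list that $\Alg$ asks for is determined by the conditioning, and $f$ is played as $x\mapsto\sigma_x(f(x))$.
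\end{proof}

\section{Proof of the lemma regarding Link Exploration (Lemma~\ref{lem:stage})}\label{app:stage}

\textbf{Part (a).} This is immediate if $L=\emptyset$. Otherwise $\widehat u^\pi(\emptyset,(x_1,a))$ is the probability that $\pi$ plays $a$ at $x_1$. Hence $|\nu|\ge\Lambda\sum_an(\pi)\widehat u^\pi(\emptyset,(x_1,a))=\Lambda K$.

\textbf{Part (b).} Write $n=n(\pi)$, and let $\mu(e)$ be the conditional mean number of visits to $e$ in the last batch of the stage. It suffices to prove
\begin{equation}\label{eq:goal}
\mu(e)\ge\tfrac12GD\bigl(nd^\pi(e)-\tfrac12\bigr)\qquad\text{for all }e.
\end{equation}
Indeed, if $nd^\pi(e)\ge1$, then $\mu(e)\ge GDnd^\pi(e)/4\ge4\iota$, and (G3) gives $N(e)\ge\mu(e)/4\ge Gnd^\pi(e)$.

If $L=\emptyset$, then $\pi=\pi_u$ and $\mu(e)\ge\Lambda nd^\pi(e)$, which gives~\eqref{eq:goal}. So assume $x_1\in L$. Let $\cW_1\supseteq\dots\supseteq\cW_m$ be the weak sets used in the $m$ batches. Let $\mu_i$ be the conditional mean counts of batch $i$, and let $p_i^\pi$ be~\eqref{eq:factor} for $\cW_i$. Below, $\Pb^\pi$ refers to a fresh episode of $\pi$, with all these objects held fixed.

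\emph{Step 1: coverage.} For a strong link, (G2) gives $|\sqrt{Q/\widehat Q}-1|\le\sqrt{\iota/D}\le1/(8H)$. A route has at most $H$ links, so $\frac34\widehat u\le u\le\exp(\frac14)\widehat u$. By the choice of $\pi_{F,e}$,
\[
n(\pi_{F,e})\,u^{\pi_{F,e}}(F,e)\ge\tfrac12\,n\,u^\pi(F,e).
\]
Multiply by $\Lambda D^{-|F|}\prod_{\ell\in F}Q(\ell)$, use~\eqref{eq:factor}, and sum over $|F|\le k$. For all $e\in L\times\cA$ and $k\ge0$, this gives
\begin{equation}\label{eq:cover}
\mu_i(e)\ge\tfrac12\Lambda D^{-k}\,n\sum_{|F|\le k}p^\pi_i(F,e).
\end{equation}

\emph{Step 2: weak links are rare.} Whenever $\ell=(e,y)$ is weak, (G2) gives
\begin{equation}\label{eq:weak}
N(e)Q(\ell)\le(\sqrt D+\sqrt\iota)^2\le2D.
\end{equation}
Since $N(e)\ge G$, every $\ell\in\cW_1$ has $Q(\ell)\le2D/G$. Given $f|_L$, the successive known states of an episode form a Markov chain. From any known state, the chance of crossing a further link of $\cW_1$ is at most $HX\cdot2D/G\le D^{-r}$. By the Markov property, the chance of crossing at least $k$ more is at most $D^{-rk}$.

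\emph{Step 3: the guesses shrink.} Let $W_i$ be the number of links of $\cW_i$ that the episode crosses. Put
\[
k_i=r^{m+1-i},\qquad\eta_i=n\,\Pb^\pi(W_i>k_i).
\]
By Step 2 and the definition of $r$, we have $\eta_1\le KD^{-r^{m+1}-r}\le D^{-2}$.

Let $i<m$ and $\ell=(e,y)\in\cW_{i+1}$. At the end of batch $i$, (G3) and $N(e)\ge G$ give $\mu_i(e)\le2N(e)$. So $\mu_i(e)Q(\ell)\le4D$ by~\eqref{eq:weak}. Let $B_\ell$ be the event that the episode crosses $\ell$ after at most $k_i$ links of $\cW_i$. By~\eqref{eq:cover},
\[
n\,\Pb^\pi(B_\ell)=Q(\ell)\,n\sum_{|F|\le k_i}p_i^\pi(F,e)\le\frac{8D^{k_i+1}}{\Lambda}.
\]
Suppose that $W_i\le k_i$ and $W_{i+1}>k_{i+1}$, and let $\ell$ be the first link of $\cW_{i+1}$ that is crossed. Then $B_\ell$ occurs, and at least $k_{i+1}$ weak links follow $\ell$. Given $B_\ell$, the latter has probability at most $D^{-rk_{i+1}}=D^{-k_i}$. Summing over $\ell$,
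\[
\eta_{i+1}\le\eta_i+8X^2AD/\Lambda\le\eta_i+D^{-5}.
\]
Since $m\le D$, we conclude that $\eta_m\le2D^{-2}\le1/(2XA)$.

\emph{Step 4: the last batch.} Apply~\eqref{eq:cover} with $i=m$ and $k=k_m=r$. As $\Lambda D^{-r}=GD$,
\[
\mu(e)\ge\tfrac12GD\,(nd^\pi(e)-\eta_m)\qquad\text{for }e\in L\times\cA.
\]
For $e\notin L\times\cA$, decompose according to the last known pair before $e$. Every $\pi'\in\Pi(L)$ satisfies $d^{\pi'}(e)=\sum_{e'\in L\times\cA}d^{\pi'}(e')q(e\mid e')$, with coefficients $q(e\mid e')\in[0,1]$ that do not depend on $\pi'$. Applying this to $\pi$ and to the deployed policy gives $\mu(e)\ge\frac12GD(nd^\pi(e)-XA\eta_m)$. This proves~\eqref{eq:goal}. \qed

\section{Proof of the lemma regarding depth (Lemma~\ref{lem:depth})}\label{app:depth}

Let $B=\OPT_R(M)$, which is at most $K$ because $R$ is achievable. Let $\Alg$ attain it, and run $\overline\Alg$ on $M$. Batches after the algorithm finishes are regarded as empty.

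\textbf{Step 1: typical runs.} We define events $E_0\supseteq E_1\supseteq\dots\supseteq E_B$ recursively, starting from the sure event. Batch $b$ is \emph{counted} if $E_{b-1}$ holds. Let $N_b(e)$ and $N_b(e,o)$ be the counts over the counted batches among the first $b$. Let $\nu_b(f)$ be the expected number of plays of $f$ in those batches, and put
\[
z_b(e)=\E N_b(e)=\sum_f\nu_b(f)d^f(e).
\]
Whether a batch is counted is decided before it starts, so $\E N_b(e,o)=z_b(e)P_e(o)$. Let $E_b$ be the event that $E_{b-1}$ holds and
\begin{itemize}
\itemsep0em
\item[(i)] $U_b\subseteq L(D^3z_b)$;
\item[(ii)] $N_b(e,o)\le Dz_b(e)P_e(o)$ for all $e,o$;
\item[(iii)] $N_b(e,o)\approx_\iota N_b(e)P_e(o)$ for all $e,o$.
\end{itemize}
We show that $\Pb(E_B)\ge3/4$.

For (i), fix $x$ and let $b$ be the last index with $x\notin L(D^3z_b)$. Some action $a$ has $z_b(x,a)<D^{-3}$. By Lemma~\ref{lem:sym}, in batches that start before $x$ has been visited, the expected number of visits to $x$ is $A$ times that of $(x,a)$. So $x$ is visited in a counted batch of index at most $b$ with probability at most $AD^{-3}$. The sum over $x$ is below $1/20$.

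For (ii), fix $(e,o)$ and write $Z_b=N_b(e,o)$. If $Z_b>D\,\E Z_b$, then some integer $0\le i\le\log_2K$ has $Z_b\ge2^i$ and $\E Z_b<2^{i+1}/D$. For each $i$, apply Markov's inequality at the last index whose mean is below $2^{i+1}/D$. Since $Z_b$ is nondecreasing, the failure probability over all $b$ is at most $2(1+\log_2K)/D\le4\iota/D$. The sum over the at most $X^2A$ choices of $(e,o)$ is below $1/20$.

For (iii), the argument for (G1) bounds the failure probability by $2X^2AK\exp(-\iota)<1/20$.

Thus with probability at least $1/4$, the algorithm finishes within $B$ batches and all of them are counted. Therefore
\begin{equation}\label{eq:total}
|\nu_B|\ge K/4.
\end{equation}

\textbf{Step 2: a uniform likelihood ratio bound.} Say that $w$ \emph{covers} $b$ if $w(e)\ge D^3z_b(e)$ whenever $D^3z_b(e)\ge1$. In that case $w$ covers all smaller indices, and $L(D^3z_b)\subseteq L(w)$. Suppose that $w$ covers $b$ and that $M'\in\cN(w)$. We claim that on $E_b$,
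\begin{equation}\label{eq:lr}
\prod_{e,o}\bigl(P_e(o)/P'_e(o)\bigr)^{N_b(e,o)}\le2.
\end{equation}
Fix a pair with $N_b(e)\ge1$, and write $z=z_b(e)$, $P=P_e$ and $P'=P'_e$. By (ii), $1\le N_b(e)\le Dz$. Hence $w(e)\ge D^3z$, and $\hel^2:=\hel^2(P,P')\le1/(D^3z)$. On the support of $P$, put $\xi_o=\sqrt{P'(o)/P(o)}-1$. Then
\[
\sum_oP(o)\xi_o=-\hel^2,\qquad\sum_oP(o)\xi_o^2\le\frac2{D^3z}.
\]
Let $\alpha_o=N_b(e,o)$ and $\beta_o=N_b(e)P(o)$. Both are at most $DzP(o)$, so (iii) gives $|\alpha_o-\beta_o|\le2\sqrt{\iota DzP(o)}$. An observed outcome has $DzP(o)\ge1$, hence $\xi_o^2\le2/D^2$. Using $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, and then Cauchy--Schwarz,
\begin{align*}
\sum_o\alpha_o\log\frac{P(o)}{P'(o)}
&\le-2\sum_o(\alpha_o-\beta_o)\xi_o+2N_b(e)\hel^2+2\sum_o\alpha_o\xi_o^2\\
&\le4\sqrt{\iota Dz}\,\sqrt{\frac{4S}{D^3z}}+\frac2{D^2}+\frac4{D^2}\ \le\ \frac{14\sqrt{S\iota}}D.
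\end{align*}
The sum over pairs is at most $14/64<\log2$, which proves~\eqref{eq:lr}.

\textbf{Step 3: the average plan is safe.} Suppose that $w$ covers $b-1$, and let $\pi_b=\nu_b/|\nu_b|$. By (i), Lemma~\ref{lem:sym} and convexity, $\pi_b\in\Pi(L(w))$.

Let $M'\in\cN(w)$ and $b'\le b$. The event $E_{b'-1}$ and the list played in batch $b'$ are functions of the seed, $\sigma$ and the first $b'-1$ batches. Given the seed and $\sigma$, the likelihood ratio of those batches under $M$ and $M'$ is at most $2$ on $E_{b'-1}$, by~\eqref{eq:lr}. Hence
\[
\E_M\Bigl[\mathbf 1_{E_{b'-1}}\sum_{f\text{ in batch }b'}\Delta_{M'}(f)\Bigr]\le2\,\E_{M'}\Bigl[\sum_{f\text{ in batch }b'}\Delta_{M'}(f)\Bigr].
\]
Sum over $b'\le b$. Since $\overline\Alg$ meets $R$, we get $|\nu_b|\Delta_{M'}(\pi_b)\le2R(M')$. By~\eqref{eq:allow},
\begin{equation}\label{eq:safe}
n_{\cN(w)}(\pi_b)\ge\min\{K,\,2D^3|\nu_b|\}.
\end{equation}

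\textbf{Step 4: comparison with the recursion.} Let $b_j$ be the largest $b\in\{1,\dots,B\}$ such that $w_j$ covers $b-1$. It exists because $z_0=0$. Suppose that $j+1<\dep_R(M)$, so that $n_j<K$ on $\Pi(L(w_j))$. By~\eqref{eq:safe},
\[
2D^3|\nu_{b_j}|\le n_j(\pi_{b_j})<K.
\]
With~\eqref{eq:total}, this shows that $b_j<B$. It also shows that $w_{j+1}\ge2D^3z_{b_j}$. There are two consequences.

First, $b_{j+1}>b_j$. This can happen for at most $B-1$ values of $j$.

Second, $w_j$ does not cover $b_j$, so some pair has $w_{j+1}(e)\ge2\max\{1,w_j(e)\}$. The product $\prod_e\max\{1,w_j(e)\}$ therefore at least doubles. It lies in $[1,K^{XA}]$, so this can happen for at most $XA\log_2K$ values of $j$.

Hence $\dep_R(M)-1\le\min\{B-1,\,XA\log_2K\}$. \qed

\section{Proof of Proposition~\ref{prop:explicit}}

The sets~\eqref{eq:sets} have the following property, because making the action at $x$ uniform does not change the probability of reaching $x$:
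\begin{equation}\label{eq:allact}
x\in L_b(p)\ \Longrightarrow\ \max_{\pi\in\Pi(L_{b-1}(p))}d^\pi(x,a)\ge p/A\quad\text{for all }a.
\end{equation}
Write $L=L_b(1/R)$ and $\Delta=\Delta_M$, and assume $b<\dep_R(M)$. An allowance below $K$ is at least $4D^3R/H\ge AR$. By~\eqref{eq:allact} and induction, $L_j(1/R)\subseteq L(w_j)$ for $j\le b$. Thus $\Pi(L)\subseteq\Pi(L(w_j))$ for $j\ge b$.

For a policy $\pi$, let $\bar\pi\in\Pi(L)$ be obtained by redrawing its actions outside $L$ uniformly. By hypothesis, $\Delta(\bar\pi)\le\Delta(\pi)+HX/\sqrt K$.

Let $t_i=K^{1-2^{-i}}$. We claim that if $j=b+i<\dep_R(M)$, then
\begin{equation}\label{eq:val}
|V^\pi_{M'}-V^\pi_M|\le\Delta(\pi)+D^2/\sqrt{t_i}\qquad\text{for all }\pi\text{ and all }M'\in\cN(w_j).
\end{equation}
This is trivial for $i=0$. Assume it for $i$, and let $j+1<\dep_R(M)$. By~\eqref{eq:val}, $\Delta_{M'}(\pi)\le2\Delta(\pi)+2D^2/\sqrt{t_i}$ on $\cN(w_j)$. Since $n_j(\bar\pi)<K$, $R\ge\sqrt K$ and $\sqrt{Kt_i}=t_{i+1}$,
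\begin{equation}\label{eq:nj}
\frac2{n_j(\bar\pi)}\le\frac{\Delta(\bar\pi)}{D^3\sqrt K}+\frac1{Dt_{i+1}}.
\end{equation}
Now let $M'\in\cN(w_{j+1})$, and couple episodes of $\pi$ in $M$ and $M'$ step by step. The probability that they first differ at $e$, without having left $L$, is at most
\[
d^{\bar\pi}(e)\sqrt2\,\hel(P_e,P'_e)\le\sqrt{2/n_j(\bar\pi)},
\]
because $w_{j+1}(e)\ge n_j(\bar\pi)d^{\bar\pi}(e)$. Using~\eqref{eq:nj}, $HXA\le D$ and $\sqrt{\alpha\beta}\le\alpha+\beta$,
\[
|V^\pi_{M'}-V^\pi_M|\le\frac{HX}{\sqrt K}+HXA\sqrt{\frac2{n_j(\bar\pi)}}
\le\Delta(\pi)+\frac{2HX+1}{\sqrt K}+\frac D{\sqrt{t_{i+1}}}.
\]
This gives~\eqref{eq:val} for $i+1$.

Take $i+1=\lceil\log_2\log_2K\rceil$, so that $t_{i+1}\ge K/2$. If $b+i+1<\dep_R(M)$, then~\eqref{eq:nj} for an optimal $\pi$ gives $n_j(\bar\pi)>K$, which is impossible. This proves the bound on depth.

Finally, layer $h$ of $L_b(p)$ depends only on the earlier layers of $L_{b-1}(p)$, so $L_H(p)=L_{H+1}(p)$. Policies in $\Pi(L_H(p))$, and hence all policies, leave this set with probability at most $Xp$. So $b=H$ satisfies the hypothesis. Under the stated condition on $\pi_u$, every $x\notin L_1(1/R)$ has $d^\pi(x)\le1/\sqrt K$, so $b=1$ does. \qed

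\section{Proof of lower bounds (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower})}

Put
\[
\rho=A^{-s},\quad k=(s+1)^m,\quad\epsilon=(4HA)^2/\sqrt K,\quad q=\lceil\log_AK\rceil,\quad T_0=(m+1)J.
\]
The assumptions give $\epsilon\le\rho^k$ and $k\le q$.

\textbf{The construction.} After the first layer come $J$ blocks. Each has one \emph{gate} layer, $k$ \emph{chain} layers and at least $T_0q$ \emph{lock} layers. This takes $1+J(1+k+T_0q)\le10mJ^2\log_AK$ layers, and any remaining layers lengthen the last lock.

There are absorbing sinks $\bot_0,\dots,\bot_A$. A \emph{jump} to a later state is implemented by a private line of waiting states in which actions have no effect. There will be at most $H$ jump destinations, so $H+A+3$ states per layer suffice.

\emph{Main line.} Each layer has one main-line state, the first being $x_1$. A \emph{correct} action there earns reward $1$ and leads to the next main-line state. All other rewards in the MDP are $0$, so the optimal value is $H$. In chain layers every action is correct. At $x_1$ and at gates only action $1$ is correct. At each lock state one \emph{secret} action is correct. Wrong actions lead to $\bot_0$, with two exceptions:
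\begin{itemize}
\itemsep0em
\item at $x_1$, with probability $\epsilon$ they jump to a uniformly random chain state of any block;
\item at a gate, with probability $\epsilon\rho^{-k}$ they lead to the first chain state of its block.
\end{itemize}

\emph{Chains.} Each chain layer also has a \emph{chain state}, with a secret action. There, action $a$ leads to $\bot_a$ with probability $1-\rho$, and otherwise the state \emph{fires}. Firing under a non-secret action leads to $\bot_0$. Firing under the secret action leads to the next chain state or, from the last one, jumps to a uniformly random lock state of the same block.

The family consists of all choices of the secrets.

\textbf{A tailored algorithm needs $J+3$ batches.} Fix a member $M$, and let $n=\lceil\sqrt K\rceil$. The first $J+2$ batches have $n$ episodes each.

Batch $1$ plays $\pi_u$. At a chain state, the sink that is reached reveals the original name of the action. So if every chain pair is observed without firing, an algorithm that knows $M$ has located all secret actions of the chains in $M^\sigma$. This batch also tries the actions at $x_1$.

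For $j=1,\dots,J$, batch $j+1$ follows the main line to gate $j$. It plays uniformly at that gate and in lock $j$, and plays the secret actions in chain $j$. The rewards reveal the correct actions at gate $j$ and in lock $j$.

At most $2HA$ observations are needed in all. Provided that the earlier batches succeeded, each has probability at least $\epsilon/(4HA)$ per episode of its batch. So all are made with probability at least $1-2HA\exp(-4HA)\ge1/2$.

These batches yield a deterministic policy $f$, with missing information filled in arbitrarily. Batch $J+2$ tests $f$. If every episode earns $H$, the algorithm plays $f$ to the end in one more batch. Otherwise it runs an algorithm that meets $R_0$.

Consider any MDP $M'$, and let $p$ be the probability that $f$ earns less than $H$ there. Then $\Delta_{M'}(f)\le Hp$, and the test is passed with probability $(1-p)^n$. Since $p(1-p)^n\le1/n$, the expected regret is at most $(J+2)nH+KH/n+R_0\le R$. Hence $\OPT_R(M)\le J+3$.

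\textbf{A single algorithm needs more than $T_0$ batches.} Draw the secrets independently and uniformly. A lock secret is \emph{exposed} once its state is visited, and a chain secret once its state fires. The likelihood of a history does not depend on the unexposed secrets. Given the seed and the history, they remain independent and uniform.

Let $k_i=(s+1)^{m-i}$ for $0\le i\le m$. Write each $t\le T_0$ as $t=(j-1)(m+1)+i$ with $1\le i\le m+1$. Let $Z_0=\emptyset$, and let $Z_t$ consist of
\begin{itemize}
\itemsep0em
\item all secrets of the blocks before $j$, and the first $tq$ secrets of every lock;
\item the first $k-k_i$ secrets of chain $j$ if $i\le m$, and all secrets of block $j$ if $i=m+1$.
\end{itemize}
Suppose that only secrets in $Z_{t-1}$ are exposed before batch $t$. Call an episode of that batch, with policy $f$, \emph{lucky} if one of the following occurs.
\begin{enumerate}
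\itemsep0em
\item It jumps from $x_1$, and the chain state where it lands fires. This has probability at most $\epsilon\rho$.
\item In some lock $j'\ge j$, the policy $f$ agrees with the secrets in positions $(t-1)q+1,\dots,tq$. This has probability at most $JA^{-q}\le J/K\le\epsilon^2\le\epsilon\rho$.
\item We have $i\le m$, and the episode enters chain $j$ from its gate and fires its state number $k-k_i+1$. This requires $f$ to agree with $k_{i-1}-k_i=sk_i$ secrets outside $Z_{t-1}$. The probability is at most $\epsilon\rho^{-k}\rho^{k-k_i+1}A^{-sk_i}=\epsilon\rho$.
\item We have $i=m+1$, and the episode passes through all of chain $j$ from its gate and then fires a state of a later chain. This has probability at most $\epsilon\rho$.
\end{enumerate}
So the episode is lucky with conditional probability at most $3\epsilon\rho$.

An episode that is not lucky exposes only secrets in $Z_t$. If it jumps from $x_1$, it exposes nothing. Otherwise it can enter block $j$ only at the gate, and along the main line it cannot pass position $tq$ of lock $j$. If $i\le m$, it fires at most the first $k-k_i$ states of chain $j$. If $i=m+1$, it can leave block $j$ only by way of the chain. It then fires no later chain state and does not pass position $tq$ of lock $j+1$.

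Moreover, the policy of such an episode is wrong somewhere in lock $J$. It never earns $H$, so $\Delta_M(f)\ge1$.

Let $N_0=\lfloor1/(12\epsilon\rho)\rfloor$. Since $1/K\le\epsilon\rho\le\rho^{k+1}\le1/256$, we have $1\le N_0\le K$. Consider those of the first $N_0$ episodes that lie in the first $T_0$ batches. A union bound over the first lucky one shows that, with probability at least $3/4$, none of them is lucky.

If the algorithm finishes within $T_0$ batches with probability at least $1/2$, its regret is therefore at least $N_0$ with probability at least $1/4$. Its expected regret, averaged over the family, is at least
\[
\frac{N_0}4\ge\frac1{96\epsilon\rho}\ge\frac{A^{s-2}\sqrt K}{(40H)^2}.
\]
This proves Theorem~\ref{thm:lower}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Take $J=3m$, so that $m(J+3)=(m+1)J$. Let $y=(\log_AK)^{1/(m+1)}\ge r-1$, and let $s=\lfloor y/2\rfloor-1\ge r/2-3\ge2$. Then $A^{s(s+1)^m}\le K^{1/4}$, and the assumptions of Theorem~\ref{thm:lower} hold for large $K$. An $m$-competitive algorithm thus has worst-case expected regret at least $A^{r/2-O(1)}\sqrt K$. The first claim follows because $D=A^{\Theta(1)}$ and $R=A^{O(1)}\sqrt K$. Regret $\sqrt K\,\mathrm{polylog}K$ then requires $m>\log\log K$ or $r=O(1)$. The latter gives $m=\Omega(\log\log_DK)=\Omega(\log\log K)$.
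\end{proof}

\section{Proof of Theorem~\ref{thm:rf}}

\textbf{Computation.} The function $\widehat u^\pi(F,e)$ is linear in $\pi$, so it is maximized by a policy that is deterministic on $L$. It vanishes identically unless the links of $F$ can be listed as $(y_1,a_1,y_1'),\dots,(y_t,a_t,y_t')$ with each $y_i'$ in a layer no later than $y_{i+1}$, where $(y_{t+1},a_{t+1})=e$. In that case, with $y_0'=x_1$, it is a product of $t+1$ factors. Factor $i$ is the $\widehat Q$-probability of going from $y_{i-1}'$ to $y_i$ along strong links and then playing $a_i$. The factors involve disjoint layers, and backward induction maximizes each of them.

\textbf{What SAGE-RF collects.} Let $n_0=K/(6BXA\Lambda)$. If $n_0<A$, the claimed bound exceeds $1$, so assume $n_0\ge A$. Write $L_b=L_b(A/n_0)$, and note that $x_1\in L_1$.

SAGE-RF draws $F$ with probability proportional to $D^{-|F|}$. Each of its batches is therefore a stage of SAGE with $m=1$ and the constant allowance $n_0$. By~\eqref{eq:mass}, the prescribed length is at most $\lceil3XA\Lambda n_0\rceil\le\lfloor K/B\rfloor$.

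On the good event, Lemma~\ref{lem:stage}(b), \eqref{eq:allact} and induction show that the known set after $b$ batches contains $L_b$. They also show that at the end,
\[
N(e)\ge n_0v(e)\quad\text{for all }e\in L_B\times\cA,\qquad\text{where }v(e)=\max_{\pi\in\Pi(L_{B-1})}d^\pi(e).
\]

\textbf{What $\overline\Alg$ needs.} Call its batch $b$ \emph{regular} if $U_{b-1}\subseteq L_{b-1}$. By Lemma~\ref{lem:sym}, an episode of a regular batch $b$ leaves $L_b$ with probability at most $XA/n_0$, and it visits $e$ with probability at most $v(e)$.

Hence, except with probability $XAn/n_0$, all batches are regular and only states of $L_B$ are visited. By Markov's inequality, except with a further probability $XAn/n_0$, the regular batches visit each $e\in L_B\times\cA$ at most $n_0v(e)$ times.

\textbf{Coupling.} Give each pair an infinite i.i.d.\ sequence of outcomes, and let SAGE-RF and $\overline\Alg$, with independent seeds, both read these sequences from the start. Each run has its correct law. The replay equals the real run unless $\overline\Alg$ reads further than SAGE-RF at some pair. This has probability at most
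\[
\frac{2XAn}{n_0}+\frac1{HK}\le\frac{13X^2A^2\Lambda Bn}K\le\frac{BD^{2r+4}n}K.
\]
This proves Theorem~\ref{thm:rf}. \qed

\end{document}
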